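# The Price of Inherited Slopes in Random Forests of Linear Model Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every node of a PILOT tree keeps the linear fits of its ancestors and models what they leave unexplained. RaFFLE is a random forest of such trees. We ask what it costs to inherit these slopes without revising them. On additive models of bounded variation, CART of depth $K$ has approximation error $O(1/K)$ in any dimension, and the same order has been claimed for RaFFLE. We show that the exact worst-case order is $K^{-1/3}$ when predictions are truncated at the output only. This holds for every value of the regularization parameter and every fixed fraction of sampled features. The exponent is even worse than that of matching pursuit, and it is attained on data that CART fits exactly at bounded depth. When predictions are also truncated during training, as in the published algorithm, the lower bound persists and the forest can be inconsistent on noiseless linear data. Rescaling the inherited prediction in each node restores the order $1/K$ at the same computational complexity.

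*Keywords:* Consistency; Greedy Approximation; Linear Model Trees; Lower Bound; Regression.

## 1 Introduction

A CART tree (Breiman et al., 1984) predicts by averaging the response in each leaf. Once a node has been formed, the fits of its ancestors play no further role. Klusowski and Tian (2024) used this property to show that at depth $K$ the excess training error over any additive function of total variation $V$ is at most $V^2/(K+3)$. Their bound needs no assumption on the number or the distribution of the predictors, and it extends to the random forests of Breiman (2001).

Linear model trees are more expressive, but a multiple regression in every node is expensive. Friedman (1979) avoided that cost by fitting one predictor at a time and handing the residuals to the child nodes. PILOT (Raymaekers et al., 2024) adds model selection and truncation to this scheme. RaFFLE (Raymaekers et al., 2025) combines randomized PILOT trees in a forest, with excellent empirical results. Its analysis follows that of CART and arrives at a bound of the same order $1/K$. However, these trees have a memory: a slope fitted at the root is still present in every leaf, and can only be undone by spending further steps on the same predictor.

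Such a memory is known to slow down matching pursuit, which repeatedly fits a residual by the best element of a fixed dictionary. DeVore and Temlyakov (1996) bounded its squared error after $K$ steps by a multiple of $K^{-1/3}$. That exponent is not sharp: Sil'nichenko (2004) improved it to about $0.365$. Klusowski and Siegel (2023) proved the latter optimal, extending constructions of Livshitz and Temlyakov (2003) and Livshits (2009). These results do not settle the behavior of a tree, whose dictionary changes with every split. Nor do the bounds for randomized pursuit of Locatello et al. (2018) and Lu and Mazumder (2020), whose constants involve the geometry of the dictionary. For trees with multiple regressions in the leaves, Wang et al. (2026) exhibit a different gap, between greedy splitting and lookahead.

In this paper we determine the price of the inherited slopes. The exponent $1/3$, which is too pessimistic for matching pursuit, turns out to be exact for PILOT trees and for RaFFLE. The upper bound starts from the argument of DeVore and Temlyakov, and its main new part shows that feature sampling does not lower the exponent. The lower bound is an explicit construction in which each split makes one more misleading predictor attractive. It shows that the $1/K$ bound of Raymaekers et al. (2025) does not hold. We also find that truncation during training can destroy consistency, and we prove that a small modification removes both problems.

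Section 2 specifies the algorithms. Section 3 presents the upper bound, the lower bound, the effect of truncation, and the remedy. Section 4 concludes, and the proofs are collected in the Appendix.

## 2 Methodology

### 2.1 Random PILOT trees

Each of the $M$ trees is grown on a bootstrap sample of size $n$. Its running prediction starts from the sample mean $F_0$. After $k$ steps the tree has a partition $\mathcal T_k$ into nodes, a prediction $F_k$, and residuals $r_k=Y-F_k$.

In the next step every node draws its own uniformly random set $S$ of $q$ out of the $p$ predictors. For each predictor in $S$ it fits the residuals by least squares with four models:

- a constant (CON);
- a line (LIN);
- a two-piece constant (PCON), at every possible split point;
- a two-piece line (PLIN), at every possible split point.

In a node with $t$ cases the selected candidate minimizes
$$\mathrm{BIC}_\alpha=t\log(\mathrm{RSS}/t)+\bigl(1+\alpha(\nu-1)\bigr)\log t ,$$
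where $0\le\alpha\le1$ and $\nu=1,2,5,7$ for the four models. Ties are resolved by a fixed order. PCON and PLIN split the node. We write $g_{k+1}$ for the selected fit, and call the reduction in mean squared error the *gain*.

We adopt the conventions of the consistency analysis of Raymaekers et al. (2025, Section 3.1 and Remark 1). Every step counts toward the depth $K$, a node that selects CON may draw again, and no minimal node size is imposed. We also omit PILOT's clamping of new predictor values to their training range.

Our two counterexamples do not depend on these conventions. They also respect PILOT's rule that a line is only fitted to a predictor with at least five distinct values.

### 2.2 Three ways to pass on a prediction

RaFFLE truncates predictions to the range of the training responses. We distinguish three versions.

- **Inner truncation.** $F_{k+1}$ is the truncation of $F_k+g_{k+1}$, and the new residuals are computed from it. This is the procedure of Raymaekers et al. (2024, Section 2.4), with RaFFLE's interval.
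- **Outer truncation.** $F_{k+1}=F_k+g_{k+1}$, and only $F_K$ is truncated.
- **Rescaling.** In each node of $\mathcal T_{k+1}$, the function $F_{k+1}$ is the simple linear regression of $Y$ on $F_k+g_{k+1}$. Only $F_K$ is truncated.

The third version is a variant of the half-additive fitting that Shi et al. (2019) introduced on empirical grounds. For a fixed dictionary, rescaling was analyzed by Petrova (2016). In all versions the forest prediction $\hat f$ is the average of the $M$ truncated trees.

## 3 Theoretical results

Let $\mathcal P(p,V)$ be the set of distributions of $(X,Y)$ on $[0,1]^p\times[-1,1]$ whose regression function is additive,
$$f(x)=\sum_{j=1}^p f_j(x_j),\qquad \sum_{j=1}^p\|f_j\|_{TV}\le V .$$
The training data are $n\ge3$ independent cases, and $\varepsilon=Y-f(X)$. The *risk* is $\mathbb E(\hat f(X)-f(X))^2$ at a new case, averaged over all randomness. We put
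$$\theta=\frac qp,\qquad \rho=\sqrt{\frac{2^K\log^3(np)}{n}} .$$
For a node $T$, let $\langle g,h\rangle_T$ be the sum of $gh$ over its bootstrap cases divided by $n$, and let $\|\cdot\|_T$ be the corresponding norm. The subscript $n$ refers to the whole bootstrap sample. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1 Convergence rate on additive data

We may assume $2^K\le n$, since otherwise $\rho>1$ and the upper bounds below are trivial. Call a node *large* if it holds at least $t_0=\log(np)\sqrt{n/2^K}$ cases. Let $\mathcal L_k$ be the set of large nodes in $\mathcal T_k$, and put $\sigma=6\log(n)/t_0$.

For $T\in\mathcal T_k$, let $u_j(T)^2$ be the largest gain of LIN or PCON on predictor $j$, measured by $\|\cdot\|_T^2$. Define
$$N(T)^2=\mathbb E_S\max_{j\in S}u_j(T)^2 .$$
We track the progress of a tree by
$$a_k=\mathbb E\sum_{T\in\mathcal L_k}\|r_k\|_T^2-\mathbb E\varepsilon^2-C_1\rho-k\sigma,\qquad d_{k+1}=\sqrt{a_k-a_{k+1}} .$$
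The first lemma takes care of the noise and the BIC penalty.

**Lemma 1.** *Under outer truncation or rescaling, the following hold for a suitable absolute constant $C_1$ and all $k<K$.*

1. $d_{k+1}^2\ \ge\ \sigma+\mathbb E\sum_{T\in\mathcal L_k}\|g_{k+1}\|_T^2\ \ge\ \mathbb E\sum_{T\in\mathcal L_k}N(T)^2$.
2. *For every random collection $\mathcal G\subset\mathcal L_k$,*
$$a_k\le \frac{Vd_{k+1}}{2\sqrt\theta}-\mathbb E\sum_{T\in\mathcal G}\langle r_k,F_k\rangle_T+\mathbb E\sum_{T\in\mathcal L_k\setminus\mathcal G}\|r_k\|_T^2 .$$
3. *The risk of the forest is at most $a_K+C\rho$.*

The term $\langle r_k,F_k\rangle_T$ is the effect of the inherited slopes. It vanishes for CART. The next lemma bounds it in terms of the total length of the earlier steps.

**Lemma 2.** *Under outer truncation, let $k<K$, $\sum_{i\le k}d_i^2\le1$ and $s\ge1+\sqrt\theta\sum_{i\le k}d_i$. Then*
$$a_k\le\frac{d_{k+1}}{\sqrt\theta}\bigl(V+s+6s^{2/3}\bigr)+s^{-4/3}.$$

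It is essential that $s$ has coefficient one here. The simple estimate "the best predictor is drawn with probability $\theta$" would give a coefficient $\theta^{-1/2}$, and hence an exponent that deteriorates with $\theta$. We avoid this by comparing the earlier draws along a path with the next draw.

**Theorem 1 (Upper bound).** *Under outer truncation, for all $\alpha$, $M$, $K$, $q\le p$ and every distribution in $\mathcal P(p,V)$, the risk of RaFFLE is at most*
$$C\left(\frac{(1+V)^2\,p}{qK}\right)^{1/3}+C\rho .$$

For bounded $V$, this version is therefore consistent when $qK/p\to\infty$ and $\rho\to0$. Appendix A contains the proofs.

### 3.2 A matching lower bound

As in the lower bounds for matching pursuit cited above, we keep the residual almost as correlated with every earlier predictor as with the next one. The mechanism is combinatorial. At every step the fit starts to repair some errors of size three, and starts to create about half as many new ones.

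**Lemma 3.** *There are a finite measure $m$ on a countable set and functions $e_0,e_1,\dots$ with values in $\{0,1,2,3\}$, such that $e_0\in\{0,1,3\}$ and $\gamma_k:=e_{k-1}-e_k\in\{-1,0,1\}$, with the following properties. With inner products in $L^2(m)$ and $D_k=\|\gamma_k\|^2$, for all $k\ge1$:*

- (a) $\langle e_{k-1},\gamma_k\rangle=D_k$ *and* $27k^{-4/3}+k^{-7/3}\le D_k\le Ck^{-4/3}$;
- (b) $\langle e_{k-1},\gamma_i\rangle^2\le27k^{-4/3}D_i$ *for* $1\le i<k$;
- (c) *the means of $e_{k-1}$ on $\{e_0=1\}$ and on $\{e_0=3\}$ are at most* $Ck^{-2/3}$;
- (d) $m(e_k=3)\ge ck^{-1/3}$;
- (e) *the vector $(e_0,\dots,e_k)$ takes at most $Ck^2$ values, each on a set of measure at least* $ck^{-3}$.

Properties (a) and (b) say that at step $k$ the direction $\gamma_k$ has a larger gain than all earlier ones. Later directions may be better still, so matching pursuit would not follow this sequence. A tree can be made to follow it. We give predictor $k+1$ a few outlying values that spoil its linear fits, and arrange that the split on predictor $k$ removes exactly those cases.

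**Theorem 2 (Lower bound).** *There are absolute constants $c,C,K_0$ with the following property. Let $K\ge1$, $p\ge q\ge4K\log(40K)$ and $n\ge CK^{13}$. Then $\mathcal P(p,2)$ contains a distribution for which $Y$ is a nondecreasing function of a single predictor, and:*

1. *For all $\alpha$ and $M$, under inner or outer truncation, RaFFLE of depth $K$ has risk at least $cK^{-1/3}$. The same bound holds for the expected training error of each tree.*
2. *CART using all predictors, bagged or not, has risk at most $Ce^{-c\sqrt n}$ at every depth of at least $K_0$.*

Appendix B contains the proofs. Theorems 1 and 2 together give the exact rate.

**Corollary 1.** *Fix $V\ge2$ and $\theta_0>0$. Let $K\le\frac12\log_2n$ and $\max\{\theta_0p,\,4K\log(40K)\}\le q\le p\le n$. For all sufficiently large $n$, the supremum over $\mathcal P(p,V)$ of the risk under outer truncation is of exact order $K^{-1/3}$, uniformly in $\alpha$ and $M$.*

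At depth $K=\lfloor\frac12\log_2n\rfloor$ the worst-case risk is thus of order $(\log n)^{-1/3}$, against $O(1/\log n)$ for CART.

**Remark 1.** With $q=p$ and this depth, Theorem 1 of Raymaekers et al. (2025) would bound the training error in our example by $O(1/K)$, which contradicts Theorem 2. The gap is in the proof of their Lemma 1, where the total variation of the running prediction is bounded by its range. In our example the prediction is a sum of $K$ predictors with unit slopes, and yet it stays within the range of the response.

**Remark 2.** Consider $L^2$ boosting with $K$ single-node fits, each the best PLIN fit on the whole sample. This is matching pursuit. By Sil'nichenko's bound, its training error on noiseless data from $\mathcal P(p,V)$ is $O((1+V)^2K^{-0.365})$. Nesting such fits in a tree of depth $K$ allows up to $2^K-1$ of them, and still has a strictly worse worst-case exponent.

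### 3.3 Truncation during training

Inner truncation can only lower the training error of the step in which it is applied, so it looks harmless. But truncating an additive function creates an interaction, and univariate fits may be unable to detect it.

Let $(x_1,x_2)$ be supported on the following five points and their negatives, and let $Y=5x_1+4x_2$. The last row will be used in the proof.

| point | $(28,28)$ | $(28,0)$ | $(0,28)$ | $(27,27)$ | $(27,-27)$ |
|---|---|---|---|---|---|
| probability of the point, and of its negative | $1/14$ | $1/14$ | $1/14$ | $3/14$ | $1/14$ |
| $z$ | $28/3$ | $-28/3$ | $-28/3$ | $0$ | $0$ |

After a change of units this distribution belongs to $\mathcal P(2,2)$.

**Theorem 3 (Inconsistency).** *For this distribution let $q=p=2$, fix $\alpha\in(0,1]$, and use inner truncation. For any depths $K_n\ge2$ and any forest sizes $M_n$, the lower limit of the risk as $n\to\infty$ is at least $112/3$.*

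So the consistency statement of Raymaekers et al. (2025, Theorem 2) fails under inner truncation. Under outer truncation our Theorem 1 applies to the same data. The proof is in Appendix C.

### 3.4 Rescaling and its complexity

Rescaling makes the residual orthogonal to the inherited prediction in every node. This removes the term that Lemma 2 had to control.

**Theorem 4.** *Under rescaling, for all $\alpha$, $M$, $K$, $q\le p$ and every distribution in $\mathcal P(p,V)$, the risk of the forest is at most*
$$\frac{pV^2}{4qK}+C\rho .$$

The proof is at the end of Appendix A. In a node with $t$ cases, rescaling adds one simple regression. This takes $O(t)$ time and is dominated by the $O(tq)$ search for the best model. One extra slope and intercept are stored per node, and the leaf models remain linear.

## 4 Conclusions

Passing on residuals is what makes PILOT as fast as CART, and we have determined its worst-case statistical cost. With outer truncation the approximation error decays exactly like $K^{-1/3}$ instead of $1/K$. Averaging over trees, tuning $\alpha$, and sampling a fixed fraction of the features all leave this exponent unchanged. With inner truncation the error need not vanish at all. One extra scalar regression per node, together with outer truncation, recovers the guarantee of CART.

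Our examples are deliberately adverse, and they do not conflict with the good benchmark performance of RaFFLE. We have not studied rescaling empirically. It also remains open whether the factor $(p/q)^{1/3}$ in Theorem 1 is sharp as $q/p\to0$.

# Appendix

## A. Proofs of the results in Sections 3.1 and 3.4

Under outer truncation and under rescaling, $r_k$ has mean zero in each node of $\mathcal T_k$. Moreover, $F_k$ is affine on that node in the at most $k$ predictors on its path. No step increases the residual sum of squares of a node, so $\|r_k\|_n\le\|r_0\|_n\le1$ and $a_0\le1$. Descendants of a node that is not large are not large.

**Proof of Lemma 1.** *Part 1.* In a node with $t$ cases, compare the selected model with any candidate on a predictor in $S$. Their BIC penalties differ by at most $6\log t$, so
$$\mathrm{RSS}_{\rm cand}\ge e^{-6\log(t)/t}\,\mathrm{RSS}_{\rm sel}\ge\Bigl(1-\frac{6\log t}{t}\Bigr)\mathrm{RSS}_{\rm sel}.$$
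For $T\in\mathcal L_k$ this gives
$$\|g_{k+1}\|_T^2\ge\max_{j\in S}u_j(T)^2-\sigma\|r_k\|_T^2 .$$
Summing and taking expectations proves the second inequality. The first holds because $g_{k+1}$ is an orthogonal projection of $r_k$, and because rescaling and discarding small nodes can only lower the sum in $a_{k+1}$.

*Part 2.* Since $r_k-\varepsilon=f-F_k$, we have
$$\|r_k\|_T^2-\|\varepsilon\|_T^2=\langle r_k,f\rangle_T-\langle r_k,F_k\rangle_T+\langle\varepsilon,f-F_k\rangle_T. \tag{1}$$

We start with the first term on the right. As $r_k$ is centered, the definition of the PCON gain gives
$$|\langle r_k,1\{x_j\le y\}\rangle_T|\le\tfrac12u_j(T)\sqrt{t/n}\qquad\text{for every }y.$$
Also $u_j(T)\le N(T)/\sqrt\theta$. Summation by parts in each $f_j$ then yields
$$\langle r_k,f\rangle_T\le\tfrac12VN(T)\sqrt{t/(n\theta)} .$$
By Cauchy–Schwarz and part 1, the expected sum over $\mathcal G$ is at most $Vd_{k+1}/(2\sqrt\theta)$.

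For the last term in (1), condition on the predictors and on the bootstrap multiplicities $n_i$. The function $(f-F_k)1_T$ lies in one of at most $e^{CK\log(np)}$ linear spaces of dimension at most $K+2$. Each space is specified by at most $K$ splits and at most $K$ predictors.

For fixed $h$ with $\|h\|_n=1$, Hoeffding's lemma shows that $\langle\varepsilon,h\rangle_n$ is sub-Gaussian with variance proxy $\max_in_i/n$. Take a $\frac12$-net of the unit sphere of each space, with at most $5^{K+2}$ points, and use $\mathbb E\max_in_i\le C\log n$. The largest squared norm of a projection of $\varepsilon$ on these spaces then has expectation at most $C\log^3(np)/n$.

There are at most $2^K$ nodes and $\|f-F_k\|_n\le3$. Hence
$$\mathbb E\sum_{T\in\mathcal T_k}|\langle\varepsilon,f-F_k\rangle_T|\le C_1\rho ,$$
which defines $C_1$. Summing (1) over $\mathcal G$ and using $\mathbb E\|\varepsilon\|_n^2=\mathbb E\varepsilon^2$ proves part 2.

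*Part 3.* Truncation does not increase any training residual in absolute value, and it bounds each one by 2. The nodes that are not large hold a fraction at most $2^Kt_0/n\le\rho$ of the cases, and $K\sigma\le C\rho$. So the expected training error of a truncated tree is at most $\mathbb E\varepsilon^2+a_K+C\rho$.

It remains to pass to a new case. The functions of a $d$-dimensional linear space, truncated to $[-1,1]$, have an $L^1$ cover of radius $1/n$ with at most $(Cn)^{Cd}$ elements, under any probability measure (Györfi et al., 2002, Theorems 9.4 and 9.5). Trees of depth $K$ induce at most $(Cnp)^{2^K}$ partitions of $n$ points. Each leaf uses one of at most $(p+1)^K$ sets of predictors, and the two truncation levels can be rounded to a grid of mesh $1/n$. The class of all truncated trees therefore has empirical $L^1$ entropy at most $C2^KK\log(np)$ at radius $C/n$.

By symmetrization and the maximal inequality for finite classes, the expected uniform deviation of their squared losses is at most $C\rho$. We use this twice: for the sample against the population, and conditionally for the bootstrap sample against the sample. This bounds the risk of one tree, and convexity extends the bound to the forest. ∎

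**Proof of Lemma 2.** Put
$$W=s/\sqrt\theta,\qquad \delta=s^{-1/3},\qquad \eta=\delta^2\theta,\qquad b_i=\min(d_i,\eta W).$$
The weights $b_i$ are deterministic and positive, and
$$\sum_{i\le k}b_i\le W,\qquad\sum_{i\le k}b_i^2\le1,\qquad\sum_{i\le k}\frac{d_i^2}{b_i}\le W+\frac1{\eta W}\le(1+\delta)W. \tag{2}$$

*Step 1: decomposing the inherited prediction.* Fix $T\in\mathcal T_k$. Step $i$ on its path takes place in its ancestor in $\mathcal T_{i-1}$. In that ancestor, let $h_{ij}$ be the fit with the best BIC on predictor $j$, which is zero if it is CON. Let $J_i$ be the winning predictor, so that $g_i=h_{iJ_i}$.

Let $\pi_{ij}$ be the probability that $J_i=j$ given the *past*, by which we mean the bootstrap sample and all draws before step $i$. Both $h_{ij}$ and $\pi_{ij}$ are determined by the past.

Call predictor $j$ *heavy* at step $i$ if $\sum_{l<i}b_l1\{J_l=j\}\ge\eta W$. The sets $\mathcal H_i$ of heavy predictors are determined by the past, increase with $i$, and have at most $1/\eta$ elements. Define
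$$\xi_{ij}=\begin{cases}\pi_{ij}&j\in\mathcal H_i,\\ 1\{J_i=j\}&j\notin\mathcal H_i,\end{cases}\qquad \Psi_j=\sum_{i\le k}\bigl(1\{J_i=j\}-\xi_{ij}\bigr)h_{ij}.$$
Then $\mathbb E[\xi_{ij}\mid\text{past}]=\pi_{ij}$, and $\Psi_j=0$ for $j\notin\mathcal H_k$.

On $T$ we have $F_k=F_0+\sum_jG_j$, where
$$G_j=\sum_{i\le k}1\{J_i=j\}h_{ij}=\sum_{i\le k}\xi_{ij}h_{ij}+\Psi_j .$$
The function $G_j$ is affine in $x_j$ on $T$, so $|\langle r_k,G_j\rangle_T|\le u_j\|G_j\|_T$ with $u_j=u_j(T)$. The triangle and Cauchy–Schwarz inequalities give
$$|\langle r_k,F_k\rangle_T|\le\Bigl(\sum_j\beta_ju_j^2\Bigr)^{1/2}Q(T)^{1/2}+\Bigl(\sum_{j\in\mathcal H_k}u_j^2\Bigr)^{1/2}\Bigl(\sum_j\|\Psi_j\|_T^2\Bigr)^{1/2}, \tag{3}$$
where
$$\beta_j=\sum_ib_i\xi_{ij},\qquad Q(T)=\sum_{i,j}\frac{\xi_{ij}\|h_{ij}\|_T^2}{b_i}.$$

All ancestors of a large node are large. Summing over the descendants of each ancestor and conditioning on the past, we get from Lemma 1 and (2) that
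$$\mathbb E\sum_{T\in\mathcal L_k}Q(T)\le\sum_i\frac{d_i^2}{b_i}\le(1+\delta)W,\qquad \mathbb E\sum_{T\in\mathcal L_k}\sum_j\|\Psi_j\|_T^2\le\sum_id_i^2\le1. \tag{4}$$
For the second bound, fix a training case and stop the sum defining $\Psi_j$ when its node ceases to be large. This is a martingale, and its $i$-th increment has conditional variance at most $\pi_{ij}h_{ij}^2$.

*Step 2: discarding atypical paths.* Along a path let
$$Z_i=\sum_{l\le i}b_l\Bigl(\sum_j\xi_{lj}-1\Bigr).$$
Its increments are centered, with conditional variance at most $b_i^2$. The children of a node share the same value of $Z_i$, and together they have no more residual sum of squares than their parent. By induction on $k$,
$$\mathbb E\sum_{T\in\mathcal T_k}\|r_k\|_T^2\,Z_k(T)^2\le\sum_ib_i^2\le1 .$$
With $\mathcal G=\{T\in\mathcal L_k:Z_k(T)\le\delta W\}$ it follows that
$$\mathbb E\sum_{T\in\mathcal L_k\setminus\mathcal G}\|r_k\|_T^2\le(\delta W)^{-2}\le s^{-4/3}. \tag{5}$$

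*Step 3: comparison with the next draw.* For a set $A$ of predictors let $P_A=\Pr(S\cap A\ne\emptyset)$. Then
$$P_A\ge1-(1-\theta)^{|A|}\ge\frac{\theta|A|}{1+\theta|A|},\qquad\text{hence}\qquad |A|\le(\theta^{-1}+|A|)P_A. \tag{6}$$
We claim that for $T\in\mathcal G$,
$$\sum_{j\in A}\beta_j\le(1+4\delta)WP_A. \tag{7}$$

If $\theta|A|\ge1/\delta$, then $P_A\ge1/(1+\delta)$. Since $\sum_j\beta_j\le(1+\delta)W$ on $\mathcal G$, the claim follows.

Otherwise (6) gives $|A|\le2P_A/(\delta\theta)$. The heavy terms contribute at most $WP_A$ to the left side of (7), because $\sum_{j\in A}\pi_{ij}\le P_A$. Each predictor collects weight at most $2\eta W$ before it becomes heavy. The total is at most $WP_A+2\eta W|A|\le(1+4\delta)WP_A$, as claimed.

Now take $A_y=\{j:u_j^2>y\}$, so that $N(T)^2=\int_0^\infty P_{A_y}\,dy$. Integrating (7), and integrating (6) for the sets $A_y\cap\mathcal H_k$, we obtain
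$$\sum_j\beta_ju_j^2\le(1+4\delta)WN(T)^2,\qquad\sum_{j\in\mathcal H_k}u_j^2\le\frac2\eta N(T)^2 .$$
Insert these in (3), sum over $\mathcal G$, and use Cauchy–Schwarz with (4) and part 1 of Lemma 1. This gives
$$\mathbb E\sum_{T\in\mathcal G}|\langle r_k,F_k\rangle_T|\le d_{k+1}\Bigl((1+4\delta)W+\sqrt{2/\eta}\Bigr)\le\frac{d_{k+1}}{\sqrt\theta}\bigl(s+6s^{2/3}\bigr).$$
Together with (5) and part 2 of Lemma 1, this proves the lemma. ∎

**Proof of Theorem 1.** By Lemma 1 it suffices to bound $a:=a_K$, and we may assume $a>0$. Then $0<a_k\le1$ for all $k\le K$, and $\sum_{i\le K}d_i^2\le1$. Put $s_0=1+V$ and
$$s_k=s_0+\sqrt\theta\sum_{i\le k}d_i,\qquad \kappa_k=\Bigl(\frac{s_0}{s_k}\Bigr)^{1/3},\qquad \tau_k=\frac{s_{k+1}-s_k}{s_k}\le1 .$$
Lemma 2 with $s=s_k$ gives $a_k-s_k^{-4/3}\le d_{k+1}\theta^{-1/2}s_k(1+7\kappa_k)$. Multiplying by $\tau_k/(1+7\kappa_k)$ and using $d_{k+1}^2=a_k-a_{k+1}$, we find
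$$a_{k+1}\le a_k\Bigl(1-\frac{\tau_k}{1+7\kappa_k}\Bigr)+\tau_ks_k^{-4/3}.$$
Multiplying by $s_{k+1}=(1+\tau_k)s_k$ yields
$$1+a_{k+1}s_{k+1}\le(1+a_ks_k)(1+7\tau_k\kappa_k).$$
Since $s_{k+1}\le2s_k$, we have
$$\sum_k\tau_k\kappa_k\le2^{4/3}s_0^{1/3}\int_{s_0}^\infty y^{-4/3}\,dy<8 .$$
Therefore $as_K\le Cs_0$.

Apply Lemma 2 once more, now with $s=s_K+2/a\le Cs_0/a$ for every $k<K$. Here $s^{-4/3}\le a_k/2$ and $V+s+6s^{2/3}\le8s$, so $a_k\le16s\,d_{k+1}/\sqrt\theta$. It follows that
$$\frac1{a_{k+1}}-\frac1{a_k}\ge\frac{d_{k+1}^2}{a_k^2}\ge\frac{\theta}{256s^2}.$$
Summing over $k$ gives $a\le256s^2/(\theta K)\le Cs_0^2/(a^2\theta K)$, which is the required bound. ∎

**Proof of Theorem 4.** Under rescaling $\langle r_k,F_k\rangle_T=0$ in every node. Part 2 of Lemma 1 with $\mathcal G=\mathcal L_k$ gives $a_k\le Vd_{k+1}/(2\sqrt\theta)$. If $a_K>0$, then $1/a_{k+1}-1/a_k\ge4\theta/V^2$ for all $k<K$, and so $a_K\le V^2/(4\theta K)$. Part 3 of Lemma 1 completes the proof. ∎

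## B. Proofs of the results in Section 3.2

**Proof of Lemma 3.** Let $v_k=k^{-4/3}$ for $k\ge1$ and $v_k=0$ for $k\le0$. Put $U_k=\sum_{l\ge k}v_l$ and
$$\lambda_k=2v_k+v_{k-1},\qquad\mu_k=v_k+2v_{k-1}+3v_{k-2}.$$
The measure space has three kinds of points.

- A set of mass $3U_1$ starts at $e_0=3$.
- For each $i\ge1$, a *cohort* of mass $\lambda_i$ starts at $e_0=0$. Its value rises to $1,2,3$ in steps $i,i+1,i+2$.
- For each $i\ge1$, a set of mass $Ai^{-2}$ starts at $e_0=1$ and drops to 0 in step $i$. The constant $A$ is chosen below.

Points at level 3 wait in a pool. In step $k$, a mass $\mu_k$ is taken from the pool, proportionally from all its parts, and is *repaired*. Its value falls to $2,1,0$ in steps $k,k+1,k+2$ and then stays at 0.

Just before step $k$ the pool has mass
$$E_k=3U_1+\sum_{i\le k-3}\lambda_i-\sum_{l<k}\mu_l=U_k+2U_{k-1}-v_{k-3}.$$
The construction is feasible because
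$$E_k-\mu_k=3U_k-v_k-3v_{k-2}-v_{k-3}>0 .$$
This is clear for $k\le2$, and for $k\ge3$ the expression is at least $9k^{-1/3}-21k^{-4/3}$.

We have $E_k=9k^{-1/3}(1+O(1/k))$, which gives (d). The repaired fraction is $\mu_k/E_k=2/(3k)+O(k^{-2})$, so for $1\le i\le k$,
$$\prod_{l=i}^{k}\Bigl(1-\frac{\mu_l}{E_l}\Bigr)=\Bigl(\frac ik\Bigr)^{2/3}e^{O(1/i)}. \tag{8}$$
This proves (c) on $\{e_0=3\}$. On $\{e_0=1\}$ the mean is $O(1/k)$. A path $(e_0,\dots,e_k)$ is determined by the kind of point and at most two starting times, so (8) also yields (e).

The points that move in step $k$ give
$$\langle e_k,\gamma_k\rangle=(2\mu_k+\mu_{k-1})-(\lambda_k+2\lambda_{k-1}+3\lambda_{k-2})=0,$$
because both brackets equal $2v_k+5v_{k-1}+8v_{k-2}+3v_{k-3}$. Hence $\langle e_{k-1},\gamma_k\rangle=D_k$, where
$$D_k=Ak^{-2}+\sum_{l=k-2}^k(\lambda_l+\mu_l)=Ak^{-2}+27k^{-4/3}\bigl(1+O(1/k)\bigr). \tag{9}$$
The implied constants in (8) and (9) do not depend on $A$.

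It remains to prove (b). For $i=k-1$ the inner product is zero, so let $i\le k-2$.

A point with $\gamma_i=1$ has $e_{k-1}=0$, unless $k=i+2$ and its repair began in step $i$. Such points therefore contribute at most $\mu_i$ to $\langle e_{k-1},\gamma_i\rangle$.

The points with $\gamma_i=-1$ form the cohorts $i-2,i-1,i$, of total mass $9i^{-4/3}(1+O(1/i))$. They have $e_{k-1}\le3$, and $e_{k-1}=0$ if their repair began by step $k-3$. All three cohorts have entered the pool before step $i+3$.

The two contributions have opposite signs. By (8),
$$|\langle e_{k-1},\gamma_i\rangle|\le27(ik)^{-2/3}(1+C'/i),$$
with $C'$ independent of $A$. By (9) we can fix $A$ so large that for all $i\ge1$,
$$D_i\ge27i^{-4/3}(1+C'/i)^2\qquad\text{and}\qquad D_i\ge27i^{-4/3}+i^{-7/3}.$$
This proves (b) and completes (a). ∎

**Proof of Theorem 2.** We work with $|Y|\le3$, unscaled predictors $X^{(0)},\dots,X^{(K)}$, and unnormalized weights. An affine change of units gives a distribution in $\mathcal P(p,2)$ and alters the risk by a constant factor only.

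*Step 1: the distribution.* Let $L\ge2$ be an absolute constant and $H>6$ a large number, both chosen in Step 2. Identify the points $\omega$ of Lemma 3 that share the same $(e_0,\dots,e_K)$.

The *main atoms* are the pairs $(\omega,\zeta)$ with $\zeta=\pm2^{-l}$ and $0\le l<L$. Each has weight $4^lm(\omega)/2$. On them we set
$$Y=\zeta e_0,\qquad X^{(k)}=\zeta\gamma_k\quad(1\le k\le K),\qquad X^{(0)}=\begin{cases}Y&|Y|<3,\\ \pm H&Y=\pm3.\end{cases}$$

For $1\le k\le K$, *gate $k$* consists of atoms of weight $1/K$ each, with
$$Y=0,\qquad X^{(k)}\in\{2,3,4,5,6\},\qquad X^{(k+1)}\in\{-H,H\}.$$
All combinations of these values occur, and all other predictors are zero. For $k=K$ the coordinate $X^{(k+1)}$ is omitted.

Thus $Y$ equals $X^{(0)}$ truncated to $[-3,3]$. There are $O(K^2)$ atoms, each of weight at least $cK^{-3}$, and the total weight depends on $L$ but is bounded in $K$. We fill the $p$ columns with at least $\lfloor p/(K+1)\rfloor$ copies of each predictor.

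Two properties of the amplitude $\zeta$ are needed. First, $\int\zeta^2\phi(\omega)=L\int\phi\,dm$ for any $\phi$. Second, for any set $\Gamma$ of points $\omega$, the main atoms with $\omega\in\Gamma$ and $|\zeta|>y$ have weight at most $\frac43m(\Gamma)y^{-2}$. So any set $\mathcal A$ of atoms, of weight $|\mathcal A|$, satisfies
$$\Bigl(\int_{\mathcal A}|\zeta|1_\Gamma\Bigr)^2\le\Bigl(\int_0^\infty\min\bigl\{|\mathcal A|,\tfrac43m(\Gamma)y^{-2}\bigr\}\,dy\Bigr)^2\le6\,|\mathcal A|\,m(\Gamma), \tag{10}$$
where $1_\Gamma$ is taken to be zero on the gates.

*Step 2: the population tree.* Let $T_{k-1}$ consist of the main atoms and the gates $k,\dots,K$. Suppose that the prediction on $T_{k-1}$ is $X^{(1)}+\dots+X^{(k-1)}$, which is true for $k=1$ because $Y$ has mean zero. The residual $r$ is then $\zeta e_{k-1}$ on the main atoms and zero on the remaining gates.

By the symmetry in the sign of $\zeta$, for $j\ge1$ the mean of $r$ on $T_{k-1}$ given $X^{(j)}=x$ equals
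$$\begin{cases}x\,\langle e_{k-1},\gamma_j\rangle/D_j&|x|\le1,\\ 0&|x|>1.\end{cases} \tag{11}$$
We compare three groups of candidates.

*Predictor $k$.* Its outliers were in gate $k-1$, which is no longer present. By (a), the function (11) is $x$ for $|x|\le1$ and 0 on $\{2,\dots,6\}$. The PLIN fit that splits between 1 and 2 reproduces it exactly. We call this the *intended fit*. Its gain is $LD_k$, its left child is $T_k$, and on $T_k$ it adds $X^{(k)}$ to the prediction.

The values of (11) at $x=0,1,2,3$ are $0,1,0,0$. Every other candidate on this predictor is affine on $\{0,1,2\}$, affine on $\{1,2,3\}$, or constant on $\{0,1\}$. Its gain is therefore smaller by at least $cK^{-3}$.

*Predictors $1\le j<k$.* No fit gains more than the conditional mean (11). By (b), that gain is at most $27Lk^{-4/3}$.

*Predictors $j>k$ and $j=0$.* The conditional mean of $r$ given $X^{(j)}$ is at most $\kappa|\zeta|1_\Gamma$ in absolute value, for the following choices.

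- For $j>k$, take $\kappa=3$ and $\Gamma=\{\gamma_j\ne0\}$, by (11).
- For $j=0$, take $\kappa=Ck^{-2/3}$ and $\Gamma=\{e_0\ne0\}$. This follows from (c), since a nonzero value of $Y$ determines both $\zeta$ and $e_0$.

In both cases $\kappa^2m(\Gamma)\le Ck^{-4/3}$. By (10), a function of $X^{(j)}$ that is constant on each of four sets gains at most $Ck^{-4/3}$, with $C$ independent of $L$.

These predictors take both values $\pm H$ in $T_{k-1}$, and all their other values lie in $[-6,6]$. So each piece of any candidate contains $H$ or $-H$. A least squares fit has norm at most $\|r\|$, and is thus bounded by $C_LK^{3/2}$ on every atom, where $C_L$ depends only on $L$.

On a piece that also meets $[-6,6]$, the slope is therefore at most $2C_LK^{3/2}/(H-6)$. As $H\to\infty$, every candidate is then uniformly close to a function that is constant on each of four sets: $\{-H\}$, $\{H\}$, and the two parts of $[-6,6]$. For $H$ large enough, depending on $K$ and $L$, its gain is at most $(C+1)k^{-4/3}$. We fix $L$ with $27L\ge C+1$, and then fix $H$.

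By (a), the intended fit now beats every candidate other than its own copies by at least $cK^{-3}$, at every step $k\le K$. The resulting predictions $\zeta(e_0-e_k)$ lie in $[-3,3]$, so truncation does not affect them.

*Step 3: the sample tree.* Normalize the weights to probabilities, and let $\eta=c_0K^{-4}$ for a small absolute constant $c_0$. Consider two events.

- The bootstrap frequency of every atom is within a factor $1\pm\eta$ of its probability. An atom of probability $P$ has a bootstrap frequency with variance at most $2P/n$. By Chebyshev's inequality the event fails with probability at most $CK^5/(n\eta^2)$, which is at most $1/40$ when $n\ge CK^{13}$.
- For each $k\le K$, the draw at step $k$ on the path under consideration contains a copy of $X^{(k)}$. This fails with probability at most $Ke^{-q/(4K)}\le1/40$.

Assume both events occur. Then all atoms are present, so the truncation interval is $[-3,3]$.

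Let $\Pi$ and $\hat\Pi$ be the population and sample projections on the same linear space of functions on a node. For any $r$ put $e=r-\Pi r$. Then $\hat\Pi r-\Pi r=\hat\Pi e$, and $e$ is orthogonal to $\hat\Pi e$ in the population. Hence
$$\|\hat\Pi e\|_n^2=\langle e,\hat\Pi e\rangle_n\le\eta\|e\|\,\|\hat\Pi e\|,\qquad\text{so}\qquad\|\hat\Pi r-\Pi r\|_n\le C\eta\|r\|.$$

The map $I-\hat\Pi$ is a contraction in the sample norm. Inner truncation can only move a sample prediction closer to its population counterpart, which lies in $[-3,3]$. So as long as the intended fits are selected, the sample and population residuals on $T_k$ differ by at most $C(k+1)\eta$ in norm.

The mean squared error of every candidate then differs from its population value by at most $CK\eta$. For small $c_0$ the intended fit keeps an advantage of $cK^{-3}$. The node holds at least $cn$ cases, so the BIC penalty can offset at most $C\log(n)/n$ of this. By induction the tree selects the intended fit at all $K$ steps. For small $c_0$, its final prediction is within $CK^{5/2}\eta\le1$ of $\zeta(e_0-e_K)$ on every main atom.

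*Step 4: the risk.* By (d), the main atoms with $|\zeta|=1$ and $e_K=3$ have probability at least $cK^{-1/3}$. At such an atom, $\zeta$ times the residual of a tree is at least 2 on the two events above, and at least $-6$ always. Its expectation is therefore at least $2\cdot\frac{19}{20}-\frac6{20}>1$.

The same holds for the average of $M$ trees. Jensen's inequality gives a risk of at least $cK^{-1/3}$. On the two events, these atoms also contribute at least $cK^{-1/3}$ to the training error of the tree. This proves part 1.

*Step 5: CART.* Among all partitions of a node into two groups, one with the smallest residual sum of squares is given by a threshold on $Y$ (Fisher, 1958). If $Y$ is not constant in the node, an optimal partition cannot put the same value of $Y$ in both groups. Such a value would be equidistant from the two distinct group means, and moving one case would be a strict improvement.

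Thresholds on $Y$ are available as splits on $X^{(0)}$. So every CART split is an optimal partition, and each child has fewer distinct values of $Y$ than its parent. There are $4L+1$ such values, so the tree is exact at depth $K_0=4L$ whenever its sample contains all atoms. With or without the bootstrap, this fails with probability at most $CK^2e^{-cn/K^3}\le Ce^{-c\sqrt n}$. This proves part 2. ∎

The proof also covers the standalone PILOT tree with its broken line model and its wider truncation interval. A broken line never gains more than the best PLIN fit. It is also convex or concave, so it cannot follow the values $0,1,0,0$.

## C. Proof of the result in Section 3.3

**Proof of Theorem 3.** Extend $z$ to the ten support points as an odd function. The two predictors have mean zero and the same variance $v\le28^2$. From the table,
$$\mathbb E[x_2\mid x_1]=\tfrac12x_1,\qquad\mathbb E[x_1\mid x_2]=\tfrac12x_2,\qquad\mathbb E[z\mid x_1]=\mathbb E[z\mid x_2]=0,\qquad\mathbb Ez^2=\tfrac{112}3 .$$
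The range of $Y$ is $[-252,252]$, and $|Y-z|\le243$ on the support.

*The population steps.* The first step fits $7x_1$ and the second adds $3x_2$. Truncating $7x_1+3x_2$ removes $\pm28$ at $\pm(28,28)$ and $\pm18$ at $\pm(27,27)$, and changes nothing elsewhere. The amount removed equals $z+(x_1+x_2)/3$.

From then on the residual has the form $z+b_1x_1+b_2x_2$. The best LIN fits alternate between the predictors, each time with a strictly larger gain than the other predictor. After steps $2,\dots,7$ the coefficients $(b_1,b_2)$ are
$$\bigl(-\tfrac53,\tfrac43\bigr),\ \bigl(-\tfrac23,\tfrac43\bigr),\ \bigl(-\tfrac23,\tfrac13\bigr),\ \bigl(-\tfrac16,\tfrac13\bigr),\ \bigl(-\tfrac16,\tfrac1{12}\bigr),\ \bigl(-\tfrac1{24},\tfrac1{12}\bigr).$$
All these satisfy $-\frac13\le b_1+b_2\le\frac23$, and the corresponding predictions lie in $[-252,252]$. So truncation changes nothing in steps 3 to 7. At every step the conditional means of the residual are linear, so no split gains more than LIN.

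*The sample tree does not split.* The bootstrap frequencies differ from the probabilities by $O_P(n^{-1/2})$. Suppose the residual is, up to $O_P(n^{-1/2})$, an affine function with bounded coefficients, possibly plus $z$. Its sample means given $x_j$ are then within $O_P(n^{-1/2})$ of an affine function of $x_j$, uniformly over such coefficients. A split on $x_j$ thus gains at most $O_P(1/n)$ more than LIN on $x_j$.

The mean squared error after LIN is bounded away from zero. This is seen directly in steps 1 and 2, and later it follows from the presence of $z$. A split therefore lowers the first term of the BIC by only $O_P(1)$ relative to LIN, while it raises the penalty by at least $3\alpha\log n$. With probability tending to one, no split is selected.

Least squares fits and truncation are Lipschitz here, so the first seven sample steps follow the population steps up to $O_P(n^{-1/2})$. After step 7 the residual is $z+\ell+e$, where $e=O_P(n^{-1/2})$ and $\ell$ is affine with $\mathbb E\ell^2=v/192<4.1$.

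*The later steps.* A further LIN or CON fit changes only $\ell$, and it does not increase the sample sum of squares. Since $z$ is orthogonal to affine functions, this keeps $\mathbb E\ell^2\le4.1+o_P(1)$, uniformly over the steps.

Every support point has probability at least $1/14$, so $|\ell|<8$ on the support. The prediction $Y-z-\ell-e$ is then less than 252 in absolute value, and truncation is never active again. By induction, with probability tending to one, the residual keeps the form $z+\ell+e$ with the same $e$ at all later depths.

Each tree is bounded, and at any depth $K_n\ge2$ the population inner product of its residual with $z$ is $\mathbb Ez^2+o_P(1)$. Averaging over the trees gives
$$\mathbb E\bigl[(f-\hat f)z\bigr]=\mathbb Ez^2+o(1).$$
By Cauchy–Schwarz, the risk is at least $\mathbb Ez^2-o(1)=112/3-o(1)$. ∎

## References

Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

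Breiman, L., J. H. Friedman, R. A. Olshen, and C. J. Stone (1984). *Classification and Regression Trees*. Wadsworth.

DeVore, R. A. and V. N. Temlyakov (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5, 173–187.

Fisher, W. D. (1958). On grouping for maximum homogeneity. *Journal of the American Statistical Association* 53, 789–798.

Friedman, J. H. (1979). A tree-structured approach to nonparametric multiple regression. In *Smoothing Techniques for Curve Estimation*, pp. 5–22. Springer.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Klusowski, J. M. and J. W. Siegel (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Klusowski, J. M. and P. M. Tian (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 525–537.

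Livshits, E. D. (2009). Lower bounds for the rate of convergence of greedy algorithms. *Izvestiya: Mathematics* 73, 1197–1215.

Livshitz, E. D. and V. N. Temlyakov (2003). Two lower estimates in greedy approximation. *Constructive Approximation* 19, 509–523.

Locatello, F., A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich, and M. Jaggi (2018). On matching pursuit and coordinate descent. arXiv:1803.09539.

Lu, H. and R. Mazumder (2020). Randomized gradient boosting machine. *SIAM Journal on Optimization* 30, 2780–2808.

Petrova, G. (2016). Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Applied and Computational Harmonic Analysis* 41, 852–866.

Raymaekers, J., P. J. Rousseeuw, T. Servotte, T. Verdonck, and R. Yao (2025). A powerful random forest featuring linear extensions (RaFFLE). arXiv:2502.10185.

Raymaekers, J., P. J. Rousseeuw, T. Verdonck, and R. Yao (2024). Fast linear model trees by PILOT. *Machine Learning* 113, 6561–6610. Section numbers refer to arXiv:2302.03931.

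Shi, Y., J. Li, and Z. Li (2019). Gradient boosting with piece-wise linear regression trees. In *Proceedings of the 28th International Joint Conference on Artificial Intelligence*, pp. 3432–3438.

Sil'nichenko, A. V. (2004). Rate of convergence of greedy algorithms. *Mathematical Notes* 76, 582–586.

Wang, Y., H. McTavish, V. Babbar, M. Seltzer, and C. Rudin (2026). CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.
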